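# Relaxations Modulo Primes Decide Every Finite Constraint Language with a Weak Near-Unanimity Polymorphism

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a relaxation of satisfiability over a finite domain. Clauses of length at most $k$ are added with weights modulo a prime to give new clauses of length at most $k$, and the clauses found for one prime are passed on to the others. For fixed $k$ this takes polynomial time and uses only Gaussian elimination. We show that some level $k$ decides all instances over a finite constraint language if and only if the language has a weak near-unanimity polymorphism. Unless P = NP, these are exactly the polynomially solvable languages. The level depends only on the domain size and the arity, and the algorithm is not given the polymorphism. The proof combines a structure theorem of Zhuk with a bounded-degree Nullstellensatz for nilpotent loops of prime power order. It follows that each of these languages is decided by cohomological $k$-consistency for some $k$, and by polynomially many Chvátal cuts on a fixed Sherali–Adams level.

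**Key words:** satisfiability, constraint satisfaction, relaxation, Gaussian elimination, cutting planes.

## 1. Introduction

De Klerk, van Maaren and Warners [13] studied which formulas can be refuted by one polynomial-time relaxation that knows nothing about their origin. Their certificates are weighted sums of clauses, found by semidefinite programming. These settle 2SAT and the pigeonhole formulas, but never refute a formula whose clauses all have length three. For such formulas they proposed a method in two steps, based on the *parity gap*. When this gap is zero, the relaxation shows that certain local patterns of truth values cannot occur. What remains is then a system of equations modulo 2, which is solved by elimination. In this paper we determine how far one can get by alternating the deletion of local patterns with elimination.

The natural test cases are the classes defined by a finite list of constraint types over a finite domain. By the theorem of Bulatov [8] and Zhuk [21], which extends that of Schaefer [18], such a class is polynomially solvable if it has a weak near-unanimity (WNU) polymorphism. Otherwise it is NP-complete [9, 16]. The algorithms of Bulatov and Zhuk are intricate and work with the polymorphisms themselves, so a generic relaxation with the same reach has been sought.

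Semidefinite programming alone is not enough: fixed levels of its hierarchy decide only the classes that local consistency already decides [3, 20]. Convex relaxations have therefore been combined with linear equations over the integers [6, 11]. Lichter and Pago [15] showed that most of the proposed methods based on integer equations fail on a polynomially solvable class, which refuted a conjecture of Dalmau and Opršal [12]. Their example is solved by the cohomological $k$-consistency algorithm of Ó Conghaile [17], and that algorithm remained a candidate. The closest positive results known to us are due to Zhuk [23], for domains with at most seven elements, and to Barto, Hadek and Zhuk [2], who use lifted equations modulo $p$ for the dihedral group of order eight and for equations modulo $p^2$.

We show that every finite language with a WNU polymorphism is decided by taking weighted sums of short clauses modulo small primes, provided that the resulting clauses are fed back. The required clause length is an explicit function of the domain size and the arity (Theorem 5.2). For languages without such a polymorphism no length suffices (Theorem 5.3). In particular, cohomological consistency decides every finite language with a WNU polymorphism at some level.

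Our proof uses a structure theorem from Zhuk's proof of the dichotomy [22], so it is not an independent proof of that result. Zhuk's theorem reduces the problem to a linear obstruction modulo a prime. The main new step is to show that this obstruction is visible in a degree that does not depend on the number of variables. Here we borrow the minimal sets of tame congruence theory [14], the relation between loops and their multiplication groups [7], and the observation that long expressions in a nilpotent algebra of prime power order have bounded degree [1]. We prove what we need from these three sources.

Section 2 gives the relaxation in primal and dual form. Section 3 proves the degree bound for a class of triangular systems, and Section 4 reduces general linear obstructions to that class. Section 5 contains the main theorems and Section 6 their applications.

### 1.1. SATISFIABILITY OVER A FINITE DOMAIN

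An *instance* has $n$ variables with values in a finite set $A$, and a list of *constraints* $(X,R)$. Here the *scope* $X$ is a nonempty set of variables and $R\subseteq A^X$. A *solution* is a point $x\in A^n$ with $x|_X\in R$ for all constraints. For $S\subseteq A^n$ we write $S|_X$ for the projection of $S$ on $X$. A constraint $(X',R')$ is a *consequence* of $(X,R)$ if $X'\subseteq X$ and $R|_{X'}\subseteq R'$.

A *language* $\Gamma$ is a finite set of relations on $A$. The problem CSP($\Gamma$) consists of the instances whose constraints are obtained by applying relations of $\Gamma$ to tuples of variables.

A partial assignment $s$ gives values to $|s|$ variables. It *violates* $(X,R)$ if it is defined on $X$ and $s|_X\notin R$. We write $m_s$ for the function on $A^n$ that is 1 at the extensions of $s$ and 0 elsewhere. For $A=\{0,1\}$, the equation $m_s=0$ is a clause of length $|s|$.

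### 1.2. POLYMORPHISMS

An operation $\omega:A^\nu\to A$ acts on tuples coordinatewise. It is a *polymorphism* of a language or an instance if all its relations are closed under $\omega$. It is a *WNU operation* if $\nu\ge3$ and

$$\omega(y,x,\dots,x)=\omega(x,y,x,\dots,x)=\dots=\omega(x,\dots,x,y).$$

It is *idempotent* if $\omega(x,\dots,x)=x$. An idempotent WNU operation is *special* if

$$\omega(x,\dots,x,\omega(x,\dots,x,y))=\omega(x,\dots,x,y).$$

From any idempotent WNU operation on a finite set one obtains a special one by composition [16].

## 2. A Modular Relaxation

### 2.1. CERTIFICATES BASED ON WEIGHTS

DEFINITION 2.1. Let $k\ge2$. The *modular relaxation of level $k$* maintains a set $\mathcal N$ of partial assignments of size at most $k$, called *nogoods*. Initially these are the assignments that violate a constraint. As long as possible, it adds an assignment $s$ with $|s|\le k$ to $\mathcal N$ if $s$ extends a nogood, or if for some prime $p\le k$ the following problem is solvable:

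$$(\mathrm P_p)\qquad\text{find } w_t\in\mathbb F_p\ \ (t\in\mathcal N)\quad\text{such that}\quad m_s\equiv\sum_{t\in\mathcal N}w_tm_t\pmod p .$$

The instance is *refuted at level $k$* if the empty assignment becomes a nogood.

For a single field this is essentially the monomial calculus of Berkholz and Grohe [5]. Here all primes share one set of nogoods.

Let $\mathcal F_k$ be the span over $\mathbb F_p$ of the $m_s$ with $|s|\le k$. It contains every function that depends on at most $k$ variables. If $|s|<k$ and $s$ does not assign $v$, then

$$m_s=\sum_{b\in A}m_{s\cup\{v\mapsto b\}}.\tag{1}$$

LEMMA 2.1. *A refuted instance has no solution. For fixed $k$ and $A$, the relaxation can be computed in polynomial time.*

*Proof.* By induction, $m_t(x)=0$ for every nogood $t$ and every solution $x$. Since $m_\emptyset=1$, the first claim follows.

Fix a value $0\in A$. Using (1), each $m_s$ can be written as an integer combination of functions $m_t$ with $|t|\le|s|$, where $t$ avoids the value 0. These functions are linearly independent over every field. To see this, take a minimal $t$ occurring in a relation and evaluate at its extension by zeros. They therefore form a basis of $\mathcal F_k$, and $(\mathrm P_p)$ is a linear system of polynomial size. At most $(n|A|+1)^k$ nogoods are added. □

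The proof also shows that the identities (1) generate all linear relations among the $m_s$.

EXAMPLE. Let $A$ be the disjoint union of $\mathbb F_2$ and $\mathbb F_3$. Each constraint says that three variables either all lie in $\mathbb F_2$ and have a given sum, or all lie in $\mathbb F_3$ and have a given sum. Mixtures of two primes also underlie the counterexamples in [15]. Suppose that the scopes form a connected hypergraph and that both linear systems are inconsistent.

By applying (1) along paths, every pair of values from different fields becomes a nogood. Now let $s$ give one variable a value in $\mathbb F_2$, and multiply each equation modulo 2 by $m_s$. The product is a sum of nogoods on at most four variables, so adding an inconsistent set of equations makes $s$ a nogood. The prime 3 deletes the remaining values in the same way. Thus the instance is refuted at level 4.

### 2.2. THE DUAL RELAXATION

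By linear algebra, $(\mathrm P_p)$ has no solution if and only if the following problem has one:

$$(\mathrm D_p)\qquad\text{find a linear map }\lambda:\mathcal F_k\to\mathbb F_p\text{ with }\lambda(m_s)=1\text{ and }\lambda(m_t)=0\ \ (t\in\mathcal N).$$

DEFINITION 2.2. A *$k$-support* of an instance is a nonempty family $\mathcal S$ of partial assignments of size at most $k$ with the following properties.

1. $\mathcal S$ is closed under restriction, and no member violates a constraint.
2. For every $s\in\mathcal S$ and every prime $p\le k$ there is a linear map $\lambda:\mathcal F_k\to\mathbb F_p$ with $\lambda(m_s)=1$ and $\lambda(m_t)=0$ for all $t\notin\mathcal S$ with $|t|\le k$.

LEMMA 2.2. *An instance is refuted at level $k$ if and only if it has no $k$-support.*

*Proof.* If it is not refuted, the complement of the final set $\mathcal N$ is a support. Conversely, the complement of a support contains the initial nogoods, is closed under both rules, and does not contain the empty assignment. □

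The cohomological $k$-consistency algorithm [17, 15] asks for more. If it accepts, there is a nonempty family $\mathcal S$ with property 1 such that, for every $s\in\mathcal S$, the equations

$$y_t=\sum_{b\in A} y_{t\cup\{v\mapsto b\}}\qquad(|t|<k,\ v\text{ not assigned by }t)\tag{2}$$

have an integer solution that vanishes outside $\mathcal S$ and has $y_s=1$. Putting $\lambda(m_t)=y_t \bmod p$ gives the following.

COROLLARY 2.1. *An instance accepted by cohomological $k$-consistency has a $k$-support.*

### 2.3. SOME PROPERTIES OF SUPPORTS

A *path* is a sequence $v_0,C_1,v_1,\dots,C_l,v_l$ in which the scope of the constraint $C_i$ contains $v_{i-1}$ and $v_i$. It *connects* $b_0$ to $b_l$ if there are values $b_1,\dots,b_{l-1}$ such that, for each $i$, some tuple of $C_i$ has $b_{i-1}$ at $v_{i-1}$ and $b_i$ at $v_i$.

LEMMA 2.3. *Let $\mathcal S$ be a $k$-support.*

(a) *Every member of $\mathcal S$ extends within $\mathcal S$ to any larger set of at most $k$ variables. Hence no member violates a consequence of a constraint with at most $k$ variables.*

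(b) *For $s\in\mathcal S$ with $|s|\le k-2$, the family*

$$\mathcal S/s=\{t:\ |t|\le k-|s|,\ t\text{ is compatible with }s,\ s\cup t\in\mathcal S\}$$

*is a $(k-|s|)$-support of the instance with the values of $s$ fixed.*

(c) *Suppose that all scopes have size less than $k$. If a member of $\mathcal S$ assigns $b$ to $v$ and $c$ to $u$, where $u=v$ is allowed, then every path from $v$ to $u$ connects $b$ to $c$.*

*Proof.* For (a), apply to (1) a map $\lambda$ with $\lambda(m_s)=1$.

For (b), let $t\in\mathcal S/s$. Take the map $\lambda$ belonging to $s\cup t$, and use $f\mapsto\lambda(m_sf)$.

For (c), go backwards along the path, keeping a member of $\mathcal S$ on $\{v,v_i\}$ that assigns $b$ to $v$. At each step extend it to include the scope of $C_i$, and then restrict it to $\{v,v_{i-1}\}$. The last value obtained is $b$, because $v_0=v$. □

The next lemma transports supports along local encodings.

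LEMMA 2.4. *Let $I$ and $I'$ be instances, possibly over different sets. Suppose that each variable of $I$ is decoded, by some function, from a block of at most $\beta$ variables of $I'$. Suppose also that for each constraint $C$ of $I$ there is a set $Y$ of at most $2\beta k$ variables of $I'$, containing the blocks of its variables, such that every assignment to $Y$ that violates no constraint of $I'$ decodes to a tuple of $C$. If $I'$ has a $2\beta k$-support, then $I$ has a $k$-support.*

*Proof.* Let $\mathcal S'$ be the support of $I'$ and $\delta$ the decoding map. Let $\mathcal S$ consist of the assignments $s$ with $|s|\le k$ that are decoded from some $s'\in\mathcal S'$ defined on the union of their blocks. Property 1 follows from Lemma 2.3(a).

Given $s$, $s'$ and $p$, take the map $\lambda'$ belonging to $s'$ and put $\lambda(f)=\lambda'(m_{s'}\cdot(f\circ\delta))$. Then $\lambda(m_s)=\lambda'(m_{s'})=1$. If $t\notin\mathcal S$, then $m_t\circ\delta$ is a sum of functions $m_{t'}$ with $t'\notin\mathcal S'$. Each product $m_{s'}m_{t'}$ is zero or equals $m_{s'\cup t'}$ with $s'\cup t'\notin\mathcal S'$. Hence $\lambda(m_t)=0$. □

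## 3. A Degree Bound for Triangular Systems

From now on $a\ge2$ is a bound on the domain size and $r$ is a bound on the size of the scopes. We put

$$\tau=\lfloor\log_2a\rfloor,\qquad B=(ra)^2(2a)^\tau,\qquad\kappa=(2ra)^{(\tau+1)^2}.$$

Note that $\kappa\ge raB^\tau+r$. In this section and the next, $p$ is a fixed prime.

### 3.1. TRIANGULAR SYSTEMS

A binary operation $\oplus$ on $\mathbb F_p^l$ is *triangular* if 0 is a two-sided neutral element and

$$(x\oplus y)_j=x_j+y_j+\varphi_j(x_1,\dots,x_{j-1},y_1,\dots,y_{j-1})\tag{3}$$

for some functions $\varphi_j$. An example is addition modulo $p^l$, where the $\varphi_j$ are the carries. We assume neither associativity nor commutativity. By (3), all left and right translations are bijections.

Let $\mathcal X$ be a family of sets of at most $r$ variables. A subset $U$ of a product is *determined by* $\mathcal X$ if it contains every point $x$ of the product with $x|_X\in U|_X$ for all $X\in\mathcal X$.

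DEFINITION 3.1. A *triangular system* consists of a space $V_v=\mathbb F_p^{l_v}$ with a triangular operation for each variable $v$, where $p^{l_v}\le a$, and a set $U\subseteq V=\prod_vV_v$ that contains 0, is closed under $\oplus$, and is determined by $\mathcal X$.

We identify functions $V\to\mathbb F_p$ with polynomials in which all exponents are less than $p$. Since $(p-1)l_v\le a$, each $\varphi_j$ has degree at most $2a$, and a function of the variables in one set $X\in\mathcal X$ has degree at most $ra$. Such a function is called an *axiom* if it vanishes on $U$. We write

$$\mathcal J_d=\Big\{\sum_iq_iE_i:\ E_i\text{ an axiom},\ \deg q_i\le d\Big\}.$$

*Layer* $j$ consists of the $j$th coordinates of all variables that have one. There are at most $\tau$ layers. Let $V^{(j)}$ be the product of the first $j$ layers. By (3), the operation $\oplus$ is defined on $V^{(j)}$ and commutes with truncation.

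For $c\in\mathbb F_p=\{0,\dots,p-1\}$, let $[c]b$ be the result of starting at 0 and adding $b$ on the right $c$ times.

LEMMA 3.1. *For any $b_1,\dots,b_m\in V^{(j)}$, the coordinates of*

$$\Sigma(y,c)=\big(\cdots((y\oplus[c_1]b_1)\oplus[c_2]b_2)\cdots\big)\oplus[c_m]b_m$$

*have degree at most $(2a)^\tau$ in $(y,c)\in V^{(j)}\times\mathbb F_p^m$. Moreover, $\Sigma(y,0)=y$.*

*Proof.* We may assume $p\le a$, since otherwise there are no coordinates. The coordinates of $[c_i]b_i$ depend only on $c_i$, so they have degree less than $p$.

We show by induction on $l$ that layer $l$ of every partial sum has degree at most $(2a)^l$. By (3), this layer is a sum of layer $l$ of $y$, layer $l$ of some of the $[c_i]b_i$, and some values of $\varphi_l$. The arguments of $\varphi_l$ come from lower layers, so they have degree at most $(2a)^{l-1}$. This gives the bound. The last claim holds because $[0]b=0$. □

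### 3.2. A NULLSTELLENSATZ

THEOREM 3.1. *In a triangular system, every polynomial of degree at most $d$ that vanishes on $U$ belongs to $\mathcal J_{dB^\tau}$.*

*Proof.* Let $R_X^{(j)}$ be the truncation of $U|_X$ to the first $j$ layers, and put

$$U^{(j)}=\{x\in V^{(j)}:\ x|_X\in R_X^{(j)}\text{ for all }X\in\mathcal X\}.$$

This set contains 0 and is closed under $\oplus$. It may be larger than the truncation of $U$, but $U^{(\tau)}=U$. We prove by induction on $j$ that, for all $d$, a polynomial on $V^{(j)}$ of degree at most $d$ that vanishes on $U^{(j)}$ lies in $\mathcal J_{dB^j}$. For $j=0$ such a polynomial is zero. Let $j\ge1$, and write points of $V^{(j)}$ as $(y,z)$, where $z$ is layer $j$.

*The last layer is a linear system.* The set $W_X=\{z:(0,z)\in R_X^{(j)}\}$ is a linear space, and every nonempty fibre $\{z:(y,z)\in R_X^{(j)}\}$ is a coset of it. Indeed, $(y,z)\oplus(0,z')=(y,z+z')$, and left translation by an element of $R_X^{(j)}$ is a bijection that maps the finite set $R_X^{(j)}$ onto itself.

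Choose a linear map $L_X$ with kernel $W_X$. Let $g_X(y)$ be its value on the fibre over $y$, and put $g_X(y)=0$ if that fibre is empty. Stacking these maps for all $X$ gives a matrix $L$ and a map $g$ of degree at most $ra$ such that

$$U^{(j)}=\{(y,z):\ y\in U^{(j-1)},\ Lz=g(y)\}.$$

The components of $E(y,z)=Lz-g(y)$ are axioms.

*Its solvability condition is additive.* Choose a matrix $M$ with $LML=L$, and put $Q=I-LM$ and $G(y)=Qg(y)$. Since $QL=0$, we have

$$QE(y,z)=-G(y).\tag{4}$$

Let $y,y'\in U^{(j-1)}$. For each $X$ separately, lift $y|_X$ and $y'|_X$ to $R_X^{(j)}$ and add the lifts. By (3), this gives

$$g(y\oplus y')=g(y)+g(y')+L\varphi_j(y,y').$$

Hence $G(y\oplus y')=G(y)+G(y')$. In particular, $G(U^{(j-1)})$ is a linear space. Choose $b_1,\dots,b_m\in U^{(j-1)}$ such that the $G(b_i)$ form a basis of it. Choose a linear map $\eta\mapsto c(\eta)\in\mathbb F_p^m$ with $\sum_ic_i(\eta)G(b_i)=Q\eta$ whenever $Q\eta$ lies in this space.

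*Errors can be corrected in bounded degree.* With $\Sigma$ as in Lemma 3.1, define $\Psi(y,z,\eta)=(\bar y,\bar z)$ by

$$\bar y=\Sigma(y,c(\eta)),\qquad\bar z=z-M\big(\eta+g(y)-g(\bar y)\big).$$

This map has degree at most $ra(2a)^\tau$, and $\Psi(y,z,0)=(y,z)$. We claim that

$$\Psi(y,z,E(y,z))\in U^{(j)}\qquad\text{for all }y\in U^{(j-1)}\text{ and all }z.\tag{5}$$

Indeed, $\bar y\in U^{(j-1)}$, and (4) and additivity give $G(\bar y)=G(y)-G(y)=0$. Furthermore $\bar z=z-M(Lz-g(\bar y))$, so $L\bar z=LMg(\bar y)=g(\bar y)$.

*The induction step.* Let $f$ have degree at most $d$ and vanish on $U^{(j)}$. Expanding in $\eta$, we have

$$f(\Psi(y,z,\eta))=f(y,z)+\sum_i\eta_iq_i(y,z,\eta).$$

Substitute $\eta=E(y,z)$ and call the result $\tilde f$. Then $\deg\tilde f\le dB$ and $\tilde f-f\in\mathcal J_{dB}$.

Write $\tilde f=\sum_\mu\mu(z)f_\mu(y)$, where $\mu$ runs over the monomials in $z$ with exponents less than $p$. These monomials are linearly independent functions, so by (5) every $f_\mu$ vanishes on $U^{(j-1)}$. A nonzero $f_\mu$ has degree at most $dB-\deg\mu$, and by induction it lies in $\mathcal J_{(dB-\deg\mu)B^{j-1}}$. Thus $\mu f_\mu\in\mathcal J_{dB^j}$, and so $f\in\mathcal J_{dB^j}$. □

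## 4. Reducing Linear Obstructions to Triangular Systems

In this section $|A|\le a$, and $\omega$ is an idempotent operation on $A$ of arity $\nu\ge3$. A set is *closed* if it is closed under $\omega$, and a *homomorphism* is a map that commutes with $\omega$. We assume that $p$ divides $\nu-1$, and we write $\mathbf Z_p$ for $\mathbb F_p$ with the idempotent operation $\omega(x_1,\dots,x_\nu)=x_1+\dots+x_\nu$.

Fix a nonempty closed set $S\subseteq A^n$. We shall retract it onto a triangular system, in a way that changes homomorphisms to $\mathbf Z_p$ only by constants.

### 4.1. A MINIMAL RETRACT

An *expression* is built with $\omega$ from unknowns $x_1,\dots,x_m$ and constants $s_1,\dots,s_l\in S$. It defines a map $S^m\to S$ that acts on each of the $n$ coordinates separately. If we read $\omega$ as a sum, the expression becomes a formal linear combination

$$\sum_i\alpha_ix_i+\sum_j\beta_js_j,\qquad\text{with }\sum_i\alpha_i+\sum_j\beta_j=1\text{ in }\mathbb F_p.\tag{6}$$

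We call $(\alpha_1,\dots,\alpha_m)$ its *slope*. Under substitution, slopes compose like linear maps.

Among the expressions in one unknown with nonzero slope, choose $e$ with $|e(S)|$ minimal. After replacing $e$ by an iterate, we may assume that it has slope 1 and that $e\circ e=e$ on $S$. Put $U=e(S)$. A *$U$-expression* is an expression that maps $U^m$ into $U$.

LEMMA 4.1.

(a) *A $U$-expression in one unknown with nonzero slope permutes $U$.*

(b) *Let $f(x,y)$ be a $U$-expression with slope $(\alpha,\beta)$, where $x$ is a possibly empty tuple of unknowns, $y$ is one unknown, and $\beta\ne0$. There is a $U$-expression $h(x,z)$ with slope $(-\alpha/\beta,1/\beta)$ such that, on $U$, the equations $f(x,y)=z$ and $y=h(x,z)$ are equivalent.*

(c) *A map $U^m\to U^m$ given by $U$-expressions with a nonsingular matrix of slopes is injective.*

*Proof.* (a) If $f$ is such an expression, then $f\circ e$ has nonzero slope and image $f(U)\subseteq U$. By minimality, $f(U)=U$.

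(b) For fixed $x$, the map $y\mapsto f(x,y)$ permutes $U$ by (a). Likewise $y\mapsto\alpha x+\beta y$ permutes $\mathbb F_p$. Iterating $|U|!\,p!-1$ times in $y$ inverts both maps.

(c) After reordering, the last expression has nonzero slope in $x_m$. Fix a target point, and solve the last equation for $x_m$ by (b). Substitution leaves $m-1$ equations whose matrix of slopes is a Schur complement of the original matrix, and hence nonsingular. Now use induction on $m$. □

A *loop* is a set with a binary operation that has a two-sided neutral element and bijective left and right translations. Its *multiplication group* is the permutation group generated by these translations.

LEMMA 4.2. *Some $U$-expression $x\oplus y$ makes $U$ into a loop whose multiplication group is a $p$-group.*

*Proof.* Fix $o\in U$ and put $x*y=e(\omega(x,y,o,\dots,o))$. This has slope $(1,1)$, and $o*o=o$. By Lemma 4.1(b), the solutions $x'$ of $x'*o=x$ and $y'$ of $o*y'=y$ are given by $U$-expressions of slope 1. Put $x\oplus y=x'*y'$. This has slope $(1,1)$ and neutral element $o$, so it defines a loop by Lemma 4.1(a). Let $x\ominus y$ be the solution $z$ of $z\oplus y=x$; it has slope $(1,-1)$.

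Let $q\ne p$ be a prime. We first construct a cyclically symmetric $U$-expression in $q$ unknowns. The sum $\sigma=(\cdots(x_1\oplus x_2)\cdots)\oplus x_q$ has all slopes equal to 1, so $x\mapsto\sigma(x,\dots,x)$ has slope $q\neq0$. Composing $\sigma$ with the inverse of this map gives a $U$-expression $\mu$ with all slopes $1/q$ and $\mu(x,\dots,x)=x$ on $U$.

Consider the map $U^q\to U^q$ whose $i$th component is $\mu(x_i,\dots,x_q,x_1,\dots,x_{i-1})$. Let $T$ be an iterate of it with $T\circ T=T$. Then $T$ commutes with the cyclic shift and fixes all constant tuples. Its matrix of slopes is $J/q$, where $J$ is the all-one matrix, because $(J/q)^2=J/q$.

For fixed $u\in U$, the map

$$(x_2,\dots,x_q)\mapsto\big(x_i\ominus T_i(u,x_2,\dots,x_q)\big)_{i=2}^q$$

has the matrix of slopes $I-J/q$ of order $q-1$. Its determinant is $1-(q-1)/q=1/q$, so the map is injective by Lemma 4.1(c). Every fixed point of $T$ with first entry $u$ is sent to $(o,\dots,o)$. Hence $(u,\dots,u)$ is the only such fixed point. It follows that all values of $T$ are constant tuples, and therefore $T_1$ is invariant under cyclic shifts.

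Suppose now that the multiplication group has an element $g$ of order $q$. Being a product of translations, $g$ is given by a $U$-expression of slope 1. Then

$$x\mapsto T_1(x,gx,\dots,g^{q-1}x)$$

has slope 1, so it permutes $U$. It takes the same value at $x$ and at $gx$. Thus $g$ is the identity, a contradiction. By Cauchy's theorem, the group is a $p$-group. □

LEMMA 4.3. *A finite loop whose multiplication group is a $p$-group is isomorphic to some $\mathbb F_p^l$ with a triangular operation.*

*Proof.* We use induction on the size. If the loop has more than one element, its multiplication group has a central element $\gamma$ of order $p$. Since $\gamma$ commutes with all translations,

$$\gamma(x)\oplus y=\gamma(x\oplus y)=x\oplus\gamma(y).$$

The group is transitive, so $\gamma$ has no fixed points. Its orbits form a smaller loop, whose multiplication group is a quotient of the original one.

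Choose a representative of each orbit, taking the neutral element for its own orbit. Denote by $(\bar x,z)$ the image under $\gamma^z$ of the representative of the orbit $\bar x$. Then

$$(\bar x,z)\oplus(\bar y,z')=(\bar x\oplus\bar y,\ z+z'+\varphi(\bar x,\bar y))$$

for some function $\varphi$. Apply the induction hypothesis to the loop of orbits. □

### 4.2. DUAL SOLUTIONS RESPECT LINEAR OBSTRUCTIONS

THEOREM 4.1. *Let $S\subseteq A^n$ be nonempty, closed, and determined by a family $\mathcal X$ of sets of at most $r$ variables. Let $\xi_X:S|_X\to\mathbf Z_p$, $X\in\mathcal X$, be homomorphisms with*

$$\sum_{X\in\mathcal X}\xi_X(x|_X)=1\qquad\text{for all }x\in S.$$

*Let $\lambda:\mathcal F_\kappa\to\mathbb F_p$ be linear, with $\lambda(1)=1$. Assume that $\lambda(m_t)=0$ whenever $t$ is defined on some $X\in\mathcal X$ and $t|_X\notin S|_X$. Then*

$$\sum_{X\in\mathcal X}\ \sum_{t\in S|_X}\xi_X(t)\,\lambda(m_t)=1.$$

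*Proof.* Take $e$, $U$ and $\oplus$ as above, and let $V_v$ be the projection of $U$ on the variable $v$. Since $\oplus$ acts coordinatewise, $V_v$ is a loop whose multiplication group is a quotient of that of $U$. By Lemmas 4.2 and 4.3, we may identify it with a space $\mathbb F_p^{l_v}$ with a triangular operation. The neutral element of $U$ then becomes 0.

The map $e$ acts in coordinate $v$ by a map $e_v:S|_{\{v\}}\to V_v$ that fixes $V_v$ pointwise. If $x\in V=\prod_vV_v$ has $x|_X\in U|_X$ for all $X$, then $x\in S$ and $e(x)=x$, so $x\in U$. Thus $U\subseteq V$ is a triangular system. Extend each $e_v$ arbitrarily to a map $A\to V_v$, so that $e$ maps $A^n$ to $V$.

Extend each $\xi_X$ by zero, and put $F(x)=\sum_X\xi_X(x|_X)$ for $x\in V$. The polynomial $F-1$ has degree at most $ra$ and vanishes on $U$. By Theorem 3.1, it is a linear combination of products $qE$, where $q$ is a monomial of degree at most $\kappa-r$ and $E$ is an axiom on some set $X$.

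Each function $(qE)\circ e$ depends only on a set of at most $\kappa$ variables that includes $X$. It vanishes whenever $x|_X\in S|_X$, because then $e(x)|_X\in U|_X$. So it is a combination of functions $m_t$ on which $\lambda$ vanishes. We conclude that

$$1=\lambda(F\circ e)=\sum_X\sum_{t\in S|_X}\xi_X(e(t))\,\lambda(m_t).\tag{7}$$

Finally, let $x+\sum_j\beta_js_j$ be the form (6) of $e$, so that $\sum_j\beta_j=0$. Since $\xi_X$ is a homomorphism, every $t\in S|_X$ satisfies

$$\xi_X(e(t))=\xi_X(t)+\gamma_X,\qquad\text{where }\gamma_X=\sum_j\beta_j\,\xi_X(s_j|_X).$$

We have $\sum_{t\in S|_X}\lambda(m_t)=\lambda(1)=1$ and $\sum_X\gamma_X=\sum_j\beta_j=0$. Substituting in (7) proves the theorem. □

## 5. The Relaxation for General Constraint Languages

### 5.1. A STRUCTURE THEOREM OF ZHUK

Let $\omega$ be a special WNU operation on $A$, of arity $\nu$. A *closed instance* has a nonempty closed domain $D_v\subseteq A$ for each variable, and closed relations $R\subseteq\prod_{v\in X}D_v$. Solutions and supports must respect the domains. We need the following notions from [21, 22].

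- The solution set is *subdirect* if every value of every domain occurs in some solution.
- The instance is *cycle-consistent* if every relation projects onto the domains of all its variables, and every path from a variable $v$ to itself connects each $b\in D_v$ to itself.
- The *value graph* has the vertices $(v,b)$ with $b\in D_v$. Two vertices are adjacent if they occur together in a tuple of a constraint. The instance is *linked* if any two values of the same variable lie in one component.
- The instance is *fragmented* if its variables can be split into two nonempty sets so that each scope lies in one of them.
- The instance is *irreducible* if every instance consisting of projections of its constraints, on the variables that occur in them, is fragmented, is linked, or has a subdirect solution set.
- An *expanded covering* of $I$ is a closed instance together with a domain-preserving map $\pi$ from its variables to those of $I$. For each of its constraints, either $\pi$ is injective on the scope and turns the constraint into a consequence of a constraint of $I$, or $\pi$ is constant on the scope and the relation contains all constant tuples.

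For a constraint $(X,R)$ and $v\in X$, we write tuples as $(b,u)$, where $b$ is the value at $v$, and put

$$\operatorname{Con}(R,v)=\{(b,b'):\ (b,u),(b',u)\in R\text{ for some }u\}.$$

THEOREM 5.1 (Zhuk [22]). *Let $I$ be a cycle-consistent irreducible closed instance without solutions. Then $I$ has an expanded covering $\Upsilon$ whose solution set is not subdirect, and in which the following holds for every constraint $(X,R)$ and every $v\in X$, with $\sigma=\operatorname{Con}(R,v)$.*

(a) *$\sigma$ is an equivalence relation on $D_v$, and $(b',u)\in R$ and $(b,b')\in\sigma$ imply $(b,u)\in R$.*

(b) *There are a prime $p$ dividing $\nu-1$ and a closed set $\zeta\subseteq D_v\times D_v\times\mathbf Z_p$ whose projection on the first two factors strictly contains $\sigma$, and such that a triple $(b,b',c)\in\zeta$ has $c=0$ if and only if $(b,b')\in\sigma$.*

This combines the following statements of [22, Section 3], which simplifies the corresponding part of [21].

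1. An instance without solutions can be weakened to a *crucial* one. Weakenings and expanded coverings inherit cycle-consistency and irreducibility.
2. The main inductive theorem, applied to the crucial instance with the trivial reduction $D^{(1)}=D$, gives two alternatives. In the first the solution set is subdirect, which is impossible here. In the second, some expanded covering has a linked *connected* subinstance $\Upsilon$ whose solution set is not subdirect.
3. The constraints of a connected instance are rectangular by definition, which is (a). If the instance is also linked and cycle-consistent, each $\sigma$ is a *perfect linear congruence*, which gives (b).

We use the theorem in the following form.

DEFINITION 5.1. A constraint $(X,R)$ is *linear* if there are a closed set $R^*\subseteq\prod_{v\in X}D_v$, a prime $p$ dividing $\nu-1$, and a surjective homomorphism $\xi:R^*\to\mathbf Z_p$ with $R=\xi^{-1}(0)$. The instance $I_{\rm lin}$ has the variables and domains of $I$, and its constraints are all linear consequences of single constraints of $I$.

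In any product of algebras $\mathbf Z_p$ we have $\omega(x,y,\dots,y,z)=x-y+z$. Hence a nonempty closed subset of such a product is a coset of a subgroup.

COROLLARY 5.1. *A cycle-consistent irreducible closed instance $I$ has a solution if the solution set of $I_{\rm lin}$ is subdirect.*

*Proof.* Suppose that $I$ has no solution, and take $\Upsilon$ from Theorem 5.1. We show that each of its constraints $(X,R)$ is linear. Choose $v\in X$ and form the closed set

$$Z=\{(b,u,c):\ (b',u)\in R\text{ and }(b,b',c)\in\zeta\text{ for some }b'\}.$$

Let $R^*$ be its projection on $(b,u)$. If $(b,u)\in R$, then the fibre of $Z$ over it is $\{0\}$, by (b). If $(b,u)\in R^*\setminus R$, then the fibre avoids 0, by (a) and (b). It is a closed proper subset of $\mathbf Z_p$, and so a single point.

Thus $Z$ is the graph of a homomorphism with zero set $R$. Since $\zeta$ contains a triple with $c\neq0$, and $R$ projects onto $D_v$, this homomorphism is not constant. It is therefore surjective.

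It follows that every solution of $I_{\rm lin}$ pulls back along $\pi$ to a solution of $\Upsilon$. So the solution set of $\Upsilon$ is subdirect, a contradiction. □

### 5.2. EXACTNESS OF THE RELAXATION

For a closed instance $I$, let $h(I)$ be the largest number of tuples forbidden by one constraint:

$$h(I)=\max_{(X,R)}\Big|\prod_{v\in X}D_v\setminus R\Big|.$$

This number does not increase if we restrict the instance to smaller domains, or replace constraints by consequences.

LEMMA 5.1. *Let $I$ be a closed instance with $|A|\le a$, scopes of size at most $r$, and $h(I)\le h$. If $I$ has a $k$-support with $k\ge\kappa+a^r+(r+1)h$, then $I$ has a solution.*

*Proof.* We use induction on $h$. For $h=0$ any choice of values from the domains is a solution. Let $h\ge1$, let $\mathcal S$ be the support, and let $\mathcal S_v$ be the set of values that its members give to $v$. Replace each $D_v$ by the smallest closed set containing $\mathcal S_v$, and restrict the relations accordingly. Then $\mathcal S$ is still a support. To show that a closed subset of $D_v$ is all of $D_v$, it now suffices to show that it contains $\mathcal S_v$. We verify the three hypotheses of Corollary 5.1.

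*Step 1: $I$ is cycle-consistent.* The projection of a relation on a variable $v$ is closed, and contains $\mathcal S_v$ by Lemma 2.3(a). For a path from $v$ to $v$, the set of values that it connects to themselves is closed, and contains $\mathcal S_v$ by Lemma 2.3(c).

*Step 2: $I$ is irreducible.* Let $I'$ consist of projections of constraints of $I$, and suppose that it is neither fragmented nor linked. Then its value graph has at least two components. By Step 1, each component contains a value of every variable of $I'$. By Lemma 2.3(a), $\mathcal S$ is a support of $I'$, if we leave the other variables unconstrained.

Fix a variable $v$ of $I'$ and $b\in\mathcal S_v$. For each variable $u$ of $I'$, choose a path in $I'$ from $v$ to $u$, the trivial one if $u=v$. Let $D'_u$ be the set of values to which it connects $b$. This set is nonempty, is closed because $\omega$ is idempotent, and lies in the component of $(v,b)$. Let $I''$ be the restriction of $I'$ to these domains. By Lemma 2.3(b) and (c), $\mathcal S/\{v\mapsto b\}$ is a $(k-1)$-support of $I''$.

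A constraint of $I'$ with one variable forbids nothing. A constraint with at least two variables forbids every tuple that mixes two components, and such tuples do not lie in the product of the new domains. Hence $h(I'')\le h-1$. By induction, $I'$ has a solution with value $b$ at $v$. The values at $v$ of the solutions of $I'$ form a closed set, so the solution set of $I'$ is subdirect.

*Step 3: the solution set of $I_{\rm lin}$ is subdirect.* Again it suffices to find a solution with a given value $b\in\mathcal S_v$ at a given variable $v$. Let $(X_i,R_i)$ be the constraints of $I_{\rm lin}$, with homomorphisms $\xi_i:R_i^*\to\mathbf Z_{p_i}$. Note that $p_i\le|R_i^*|\le a^r$.

Let $I^*$ be the instance with the constraints $(X_i,R_i^*)$. It has $\mathcal S$ as a support, and $h(I^*)\le h-1$ because each $R_i^*$ is strictly larger than $R_i$. Singletons are closed, so fixing values leaves a closed instance. By Lemma 2.3(b) and the induction hypothesis,

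$$\text{every }s\in\mathcal S\text{ with }|s|\le r+1\text{ extends to a solution of }I^*.\tag{8}$$

Let $S$ be the set of solutions of $I^*$ with value $b$ at $v$. It is closed, and it is nonempty by (8). It is determined by the family $\mathcal X$ consisting of the $X_i$ and all singletons.

The image of $S$ under the homomorphism $x\mapsto(\xi_i(x|_{X_i}))_i$ is a coset in $\prod_i\mathbf Z_{p_i}$. If it contains 0, we have the required solution. Suppose that it does not. The corresponding quotient group is a product of cyclic groups of prime order. Hence there are a prime $p\le a^r$ and coefficients $c_i\in\mathbb F_p$ such that

$$\sum_{i:\,p_i=p}c_i\,\xi_i(x|_{X_i})=1\qquad\text{for all }x\in S.$$

Take the map $\lambda$ that belongs to the prime $p$ and the empty assignment in the $(k-1)$-support $\mathcal S/\{v\mapsto b\}$. This is possible because $k-1\ge p$. If $\lambda(m_t)\ne0$ and $t$ is defined on $X\in\mathcal X$, then $t|_X\cup\{v\mapsto b\}\in\mathcal S$, and so $t|_X\in S|_X$ by (8).

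Linear combinations of homomorphisms to $\mathbf Z_p$ are homomorphisms, and $k-1\ge\kappa$. Theorem 4.1 therefore gives

$$\sum_{i:\,p_i=p}c_i\sum_{t\in S|_{X_i}}\xi_i(t)\,\lambda(m_t)=1.$$

But a tuple $t$ in the inner sum with $\lambda(m_t)\ne0$ belongs to $\mathcal S$. It then lies in $R_i$ by Lemma 2.3(a), so $\xi_i(t)=0$. The left-hand side is zero, a contradiction. □

We can now prove the main result. Put

$$k(a,r)=2(2ra)^{(\lfloor\log_2a\rfloor+1)^2}+2(r+2)a^r.$$

THEOREM 5.2. *Let $I$ be an instance over a set of at most $a$ elements, with scopes of size at most $r$, that has a WNU polymorphism. Then $I$ has no solution if and only if it is refuted at level $k(a,r)$.*

*Proof.* One direction is Lemma 2.1. For the other, suppose that $I$ has a $k(a,r)$-support, and let $\omega$ be the polymorphism.

Choose a unary polymorphism $\rho$ of $I$ whose image $A_0$ has minimal size. After passing to an iterate, $\rho$ fixes $A_0$ pointwise. By minimality, $b\mapsto\rho(\omega(b,\dots,b))$ permutes $A_0$. Composing $\rho\circ\omega$ with a suitable power of this permutation gives an idempotent WNU operation on $A_0$. It is a polymorphism of the restriction $I_0$ of $I$ to $A_0$, and we may replace it by a special one.

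Thus $I_0$ is a closed instance with $h(I_0)\le a^r$. Apply Lemma 2.4 with $\beta=1$ and decoding map $\rho$. It gives $I_0$ a support of level $\kappa+(r+2)a^r$. By Lemma 5.1, $I_0$ has a solution, and this is a solution of $I$. □

### 5.3. THE CONVERSE

We use two known results. First, there is a language $\Delta$ on a finite set $A'$ such that, for every $k$, cohomological $k$-consistency accepts some unsatisfiable instance of CSP($\Delta$) [15].

Second, a language $\Gamma$ without a WNU polymorphism *pp-constructs* every language [4, 16]. For $\Delta$ this means that there are maps $\alpha:A'\to A^m$ and $\alpha':A^m\to A'$, and for each $R\in\Delta$ an existentially quantified conjunction $\phi_R$ of relations of $\Gamma$ and equalities, with two properties. The map $\alpha$ sends tuples of $R$ to tuples satisfying $\phi_R$, and $\alpha'$ sends tuples satisfying $\phi_R$ into $R$.

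THEOREM 5.3. *Let $\Gamma$ be a finite language on a finite set. Some level of the modular relaxation decides CSP($\Gamma$) if and only if $\Gamma$ has a WNU polymorphism.*

*Proof.* Sufficiency is Theorem 5.2. Suppose that $\Gamma$ has no WNU polymorphism. Let $r\ge2$ bound the arities in $\Gamma$ and $\Delta$, and let $k\ge2r$. By Corollary 2.1, some unsatisfiable instance $I'$ of CSP($\Delta$) has a $2rk$-support.

Replace each variable of $I'$ by $m$ variables, and each constraint by its formula $\phi_R$, with fresh variables for the quantifiers. The resulting instance $I$ is unsatisfiable, since $\alpha'$ would turn a solution into a solution of $I'$. Decode the main variables by $\alpha$. Decode the fresh variables of a constraint from its scope, by a fixed choice of witnesses. Lemma 2.4 gives $I$ a $k$-support $\mathcal S$.

It remains to remove the equalities. Choose a representative in each class of variables joined by equalities, and substitute the representatives in all other constraints. This gives an unsatisfiable instance of CSP($\Gamma$). By Lemma 2.3(c), members of $\mathcal S$ give equal values to variables of one class. Any member of $\mathcal S$ on a new scope extends within $\mathcal S$ to include the old scope, so it satisfies the new constraint. Thus $\mathcal S$ is a $k$-support of the new instance, which is therefore not refuted at level $k$ or below. □

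## 6. Applications

### 6.1. FORMULAS IN CONJUNCTIVE NORMAL FORM

The relaxation can be run directly on the clauses of a propositional encoding. Suppose that each variable of an instance is encoded by at most $\beta$ propositional letters. Suppose also that each constraint is encoded by clauses in the letters of its variables and at most $\beta$ auxiliary letters, in such a way that every truth assignment satisfying these clauses decodes to a tuple of the constraint. The usual direct and logarithmic encodings have this form. Lemma 2.4 and Theorem 5.2 give the following.

COROLLARY 6.1. *If an unsatisfiable instance satisfies the hypotheses of Theorem 5.2, then every such encoding is refuted at level $2\beta\,k(a,r)$.*

The algorithm need not know which letters encode which variable, or which clauses belong together. In this respect it is automatic in the same sense as the refutation of the pigeonhole formulas in [13].

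### 6.2. COHOMOLOGICAL CONSISTENCY

Cohomological consistency accepts every satisfiable instance. Hence Corollary 2.1 and Theorem 5.2 settle the case left open by [15].

COROLLARY 6.2. *Let $\Gamma$ be a language on at most $a$ elements, of arity at most $r$, with a WNU polymorphism. Then cohomological $k(a,r)$-consistency decides CSP($\Gamma$).*

### 6.3. CUTTING PLANES

The level-$k$ Sherali–Adams polytope [19] of an instance has variables $y_s\ge0$ for $|s|\le k$. It is defined by the equations (2), by $y_\emptyset=1$, and by $y_s=0$ for every $s$ that violates a constraint. A *Chvátal cut* rounds down the right-hand side of a valid inequality with integer coefficients. As noted in [13], the difficulty with cutting plane proofs is to find them. In our setting elimination does this.

COROLLARY 6.3. *Fix $a$ and $r$, and let $k=k(a,r)$. For every unsatisfiable instance that satisfies the hypotheses of Theorem 5.2, one can compute in polynomial time a sequence of at most $(an+1)^k$ Chvátal cuts that makes its level-$k$ Sherali–Adams polytope empty.*

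*Proof.* We follow the relaxation, and maintain that $y_t=0$ on the current polytope for every nogood $t$. For extensions of nogoods this follows from (2) and nonnegativity.

Suppose that $s$ is added by $(\mathrm P_p)$, and regard the weights as integers. In the basis of Lemma 2.1, all coefficients of $m_s-\sum_tw_tm_t$ are divisible by $p$. The equations (2) therefore imply

$$y_s-\sum_tw_ty_t=p\,g(y)$$

for a linear form $g$ with integer coefficients. On the current polytope, $g(y)=y_s/p\le1/p$. The cut $g(y)\le0$ forces $y_s=0$. In the end this gives $y_\emptyset=0$, so the polytope is empty. □

These are mod-$p$ cuts, a family whose separation by elimination was studied in [10].

## 7. Remarks and Further Research

Semidefinite programming is not needed for Theorem 5.2, but any sound rule for producing nogoods can be added without affecting it. In particular, one may delete a partial assignment whenever the relaxation of [13] refutes the formula under that assignment. The combined method then also handles the pigeonhole and mutilated chessboard formulas, about which our theorem says nothing.

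The level $k(a,r)$ is far too large for computation, and we have not tried to optimize it. We do not know whether, with equations over the integers, the level can be made independent of the domain size. That would give one polynomial-time algorithm for all domains at once.

Finally, Theorem 5.1 is used only through Corollary 5.1, which assumes much less consistency than a support provides. A direct proof of Lemma 5.1, together with Sections 3 and 4, would be a new proof of the dichotomy theorem.

## References

1. Aichinger, E.: Bounding the free spectrum of nilpotent algebras of prime power order, *Israel J. Math.* **230** (2019), 919–947.
2. Barto, L., Hadek, M., and Zhuk, D.: Toward a uniform algorithm and uniform reduction for constraint problems, preprint, 2026.
3. Barto, L. and Kozik, M.: Constraint satisfaction problems solvable by local consistency methods, *J. ACM* **61**(1) (2014), Article 3.
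4. Barto, L., Opršal, J., and Pinsker, M.: The wonderland of reflections, *Israel J. Math.* **223** (2018), 363–398.
5. Berkholz, C. and Grohe, M.: Limitations of algebraic approaches to graph isomorphism testing, in *Proc. ICALP*, 2015.
6. Brakensiek, J., Guruswami, V., Wrochna, M., and Živný, S.: The power of the combined basic linear programming and affine relaxation for promise constraint satisfaction problems, *SIAM J. Comput.* **49** (2020), 1232–1248.
7. Bruck, R. H.: Contributions to the theory of loops, *Trans. Amer. Math. Soc.* **60** (1946), 245–354.
8. Bulatov, A. A.: A dichotomy theorem for nonuniform CSPs, in *Proc. FOCS*, 2017, pp. 319–330.
9. Bulatov, A., Jeavons, P., and Krokhin, A.: Classifying the complexity of constraints using finite algebras, *SIAM J. Comput.* **34** (2005), 720–742.
10. Caprara, A., Fischetti, M., and Letchford, A. N.: On the separation of maximally violated mod-$k$ cuts, *Math. Program.* **87** (2000), 37–56.
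11. Ciardo, L. and Živný, S.: Semidefinite programming and linear equations vs. homomorphism problems, arXiv:2311.00882.
12. Dalmau, V. and Opršal, J.: Local consistency as a reduction between constraint satisfaction problems, in *Proc. LICS*, 2024.
13. de Klerk, E., van Maaren, H., and Warners, J. P.: Relaxations of the satisfiability problem using semidefinite programming, *J. Automated Reasoning* **24** (2000), 37–65.
14. Hobby, D. and McKenzie, R.: *The Structure of Finite Algebras*, Contemp. Math. 76, Amer. Math. Soc., 1988.
15. Lichter, M. and Pago, B.: Limitations of affine integer relaxations for solving constraint satisfaction problems, in *Proc. ICALP*, 2025.
16. Maróti, M. and McKenzie, R.: Existence theorems for weakly symmetric operations, *Algebra Universalis* **59** (2008), 463–489.
17. Ó Conghaile, A.: Cohomology in constraint satisfaction and structure isomorphism, in *Proc. MFCS*, 2022.
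18. Schaefer, T. J.: The complexity of satisfiability problems, in *Proc. STOC*, 1978, pp. 216–226.
19. Sherali, H. D. and Adams, W. P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM J. Discrete Math.* **3** (1990), 411–430.
20. Thapper, J. and Živný, S.: The limits of SDP relaxations for general-valued CSPs, arXiv:1612.01147.
21. Zhuk, D.: A proof of the CSP dichotomy conjecture, *J. ACM* **67**(5) (2020), Article 30.
22. Zhuk, D.: A simplified proof of the CSP dichotomy conjecture and XY-symmetric operations, arXiv:2404.01080.
23. Zhuk, D.: Singleton algorithms for the constraint satisfaction problem, preprint, 2025.
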